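# The Limits of a Monopoly Information Broker: Privacy Protection with Continuous Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information broker elicits consumers' unverifiable preferences, charges participation fees, and privately recommends prices to competing retailers. We study this problem in covered markets, with a continuum of prices and bounded recommendations. Consider a Hotelling duopoly with a smooth, positive, log-concave density in which both retailers sell without data. No mechanism yields more total surplus than uniform-price competition, and any revenue-maximizing mechanism yields strictly less. With any number of retailers and symmetric log-concave values, no mechanism lowers the average price. For uniformly distributed consumers, we solve the broker's problem exactly in the asymmetric and symmetric markets of Chen and Yamashita. In their asymmetric market, retail competition raises the welfare loss from privacy protection and lowers consumers' total information rent. This reverses the comparison obtained with two prices.

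## 1 Introduction

Platforms use consumer data to guide the prices of the retailers they host. Under strong privacy protection, a platform must obtain these data from the consumers themselves, who may misreport them. A natural hope is that this arrangement preserves the socially useful applications of data while removing the harmful ones.

Chen and Yamashita [5] propose a model in which this hope can be examined. A broker stands between two Hotelling retailers and privately informed consumers. His mechanism must induce consumers to report truthfully and retailers to follow his price recommendations. They solve a uniform asymmetric market with two admissible prices, and leave continuous prices open.

We let retailers choose any nonnegative price and ask what voluntarily supplied data can accomplish. As in [5], the market is covered. Data have a clear potential use here. Under uniform pricing the stronger retailer charges the higher markup, so some consumers buy the wrong product. A broker who observes preferences can remove this distortion entirely.

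Our main result (Theorem 3.2) is that a broker who must elicit preferences cannot reduce the resulting loss at all. If the density is log-concave and both retailers sell without data, the uniform-price equilibrium maximizes total surplus among all mechanisms. It also maximizes consumer surplus before fees among mechanisms whose prices are bounded away from cost. Nevertheless, the broker always gains from collecting data, and he can gain only by lowering total surplus. For symmetric log-concave values and any number of retailers, Theorem 3.3 shows that no mechanism lowers the average price.

We then find the broker's exact optimum in the two markets of [5], with uniformly distributed consumers (Theorem 3.4). In the asymmetric market, truth-telling and obedience force him to give the inferior retailer at least one third of sales. A broker who could dictate prices would give it one quarter. Competition therefore worsens the allocation. In the symmetric market, private recommendations earn the broker exactly as much as dictating prices.

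### 1.1 Related Works

The closest paper is Chen and Yamashita [5], whose model we use. Their results concern binary prices, and ours do not contradict them.

A large literature gives the designer or the retailers direct access to preferences. Bergemann, Brooks and Morris [3] characterize the effects of segmentation under monopoly, and Elliott et al. [7] study competing sellers. Thisse and Vives [14] and Rhodes and Zhou [13] show how personalized pricing intensifies competition in covered markets. Ali, Lewis and Vasserman [1] show that voluntary disclosure of *verifiable* evidence can benefit every consumer in symmetric log-concave markets. Our results show that verifiability is essential for lower prices in covered markets of this kind, even when a mediator with commitment and transfers is available.

Hidir and Vellodi [8] and Kuang et al. [9] study incentive-compatible segmentation under monopoly. Our mechanisms are communication mechanisms in the sense of Myerson [11]. Dai and Merotto [6] study such mechanisms in linear-quadratic games, including oligopolies in which the firms hold the private information. Their impossibility result rests on truth-telling and obedience requiring correlations of opposite sign. Our Proposition 4.1 has a similar logic, with an informed buyer.

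Finally, a multiproduct Hotelling monopolist is known to use lotteries to reduce information rents. See Balestrieri, Izmalkov and Leão [2], and Loertscher and Muir [10], who also treat the endogenous worst-off type. Our integrated benchmark follows this literature. The new question is which lotteries independent retailers will carry out.

## 2 Preliminaries

Retailers $S_1$ and $S_2$ have zero costs. A consumer at $x\in[0,1]$ values their products at $v_1=V_1-tx$ and $v_2=V_2-t(1-x)$. We index her by $d=v_1-v_2$, so that
$$v_1=\bar V+d/2,\qquad v_2=\bar V-d/2,\qquad \bar V=(V_1+V_2-t)/2.$$
The type $d$ has distribution $F$ on an interval $I=[\underline d,\bar d]$. Its density $f$ is positive and continuously differentiable on $I$, and zero elsewhere. The *asymmetric market* of [5] has $V_1-V_2=t$ and $I=[0,2t]$. The *symmetric market* has $V_1=V_2$ and $I=[-t,t]$.

Each retailer may charge any $p_i\ge0$. Write
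$$\Delta=p_1-p_2,\qquad M=d-\Delta .$$
The market is covered: the consumer buys from $S_1$ if $M>0$ and from $S_2$ if $M<0$. If indifferent, she buys a product she values most. Let $\chi_i(d,p_i,p_{-i})$ indicate a purchase from $S_i$.

A mechanism consists of a recommendation rule $\pi(\cdot\mid d)$, a consumer fee $m_c(d)$, and retailer fees $m_1,m_2$. The consumer reports a type and pays her fee. The broker draws $(p_1,p_2)$ from $\pi$ and shows each retailer his own coordinate. Retailers then set prices, and the consumer buys. We write $\mathbb E_d$ for expectation given report $d$, and $\mathbb E$ for expectation under truthful reporting.

Recommendations lie in a bounded set, which may depend on the mechanism. If they lie below all valuations, as in [5], coverage is automatic even after a retailer deviates. Fees may have either sign, although all fees we construct are nonnegative when $\bar V$ is large.

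**Sellers' Payoff.** *Obedience* requires, for every measurable $g\ge 0$,
$$\mathbb E\big[g(p_i)\,\chi_i(d,g(p_i),p_{-i})\big]\le \mathbb E\big[p_i\,\chi_i(d,p_i,p_{-i})\big]=:\Pi_i .$$
Participation requires $m_i\le\Pi_i$.

**Consumer Payoff.** Type $z$ who reports $d$ obtains
$$U(z,d)=\bar V+\tfrac12\mathbb E_d|z-\Delta|-\tfrac12\mathbb E_d[p_1+p_2]-m_c(d).$$
Let $U(d)=U(d,d)$. *Incentive compatibility* (IC) requires $U(z)\ge U(z,d)$ for all $z,d\in I$. Participation requires $U\ge0$.

**Broker's Problem.** A mechanism is *feasible* if it satisfies obedience, IC and participation. The broker maximizes $R=m_1+m_2+\mathbb E[m_c]$. We denote total surplus by $W$ and the average price paid by $\Pi=\Pi_1+\Pi_2$. Consumer surplus before fees is $W-\Pi$.

**No-Data Benchmark.** Call the market *regular* if $f$ is log-concave and some interior $s^*$ solves
$$s^*f(s^*)=1-2F(s^*).$$
Log-concavity makes $F/f$ nondecreasing and $(1-F)/f$ nonincreasing, so $s^*$ is unique. The prices
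$$p_1^*=\frac{1-F(s^*)}{f(s^*)},\qquad p_2^*=\frac{F(s^*)}{f(s^*)}$$
satisfy both first-order conditions. Each is the unique best response to the other, because profit is strictly log-concave where positive (cf. [4]). Interiority of $s^*$ means that both retailers sell.

We label the retailers so that $s^*\ge0$. Let $W^*$ and $\Pi^*$ be the equilibrium surplus and average price. Let $R^*$ be the broker's highest revenue when he always recommends $(p_1^*,p_2^*)$.

## 3 Privacy Protection and Competition

### 3.1 Without Privacy Protection

If the broker observes $d$, IC is dropped.

**Proposition 3.1.** *Without privacy protection, the broker implements the efficient allocation and extracts all surplus.*

He recommends the personalized Bertrand prices $(\max\{d,0\},\max\{-d,0\})$, as in [14]. These form an equilibrium type by type, and the fees collect all payoffs.

### 3.2 With Privacy Protection

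**Theorem 3.2.** *Consider a regular market.*

1. *Every IC and obedient mechanism satisfies $W\le W^*$. Equality holds only if its allocation is almost surely the no-data allocation.*
2. *If its recommended prices are also bounded away from zero, then $W-\Pi\le W^*-\Pi^*$.*
3. *Some feasible mechanism has $R>R^*$, and every feasible mechanism with $R>R^*$ has $W<W^*$.*

Parts 1 and 2 use neither participation constraints nor the broker's objective. They apply equally to a benevolent intermediary with an unlimited budget. By the revelation principle [11], they also cover indirect communication and mixed pricing, provided that fees do not depend on subsequent pricing or purchase decisions.

A related limit holds with many retailers and multidimensional preferences. Suppose the consumer privately knows $v\in\mathbb R^n$, $n\ge2$, and buys from a retailer maximizing $v_i-p_i$. Mechanisms, IC and obedience are defined as before. Let $G$ be the distribution of the gap between her two highest values.

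**Theorem 3.3.** *Suppose $v$ has a log-concave density that is invariant under permutations of the coordinates. Then $p^*=1/G'(0+)$ is a symmetric no-data equilibrium price. In every IC and obedient mechanism, the average price paid is at least $p^*$.*

Here $p^*$ is the Perloff–Salop price [12], and the theorem includes the covered logit and probit models. Since the symmetric equilibrium is efficient, it maximizes both total surplus and consumer surplus before fees.

#### 3.2.1 Idea of the proof

A consumer who misreports remains free to buy either product. If one type is often left nearly indifferent, this freedom is valuable to neighboring types who imitate her. IC therefore limits the number of marginal consumers that a mechanism can create.

More precisely, every IC allocation is a mixture of cutoff rules, with some distribution $\nu$ over cutoffs. The measure of marginal consumers at price difference $s$ is at most $f(s)\,\nu(ds)$.

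Now let $S_1$ raise his price slightly, and separately let $S_2$ cut his. Both deviations move the same consumers. When the two obedience constraints are added, price levels cancel and only the price difference remains. The market shares $D_1,D_2$ must therefore satisfy
$$D_1-D_2\le\int s^+f(s)\,\nu(ds),\qquad s^+=\max\{s,0\}. \tag{1}$$
A lead in market share requires a price premium at the margin, and this premium misallocates consumers. Under log-concavity, the no-data cutoff is the least wasteful way to satisfy (1).

### 3.3 Effect of Market Structure

The *threshold allocation* $(\alpha,\beta)$ assigns types below $\alpha$ to $S_2$ and types above $\beta$ to $S_1$. Types in between buy from each retailer with probability one half.

**Theorem 3.4.** *Let consumers be uniformly distributed.*

1. *In the asymmetric market, the maximal revenue is $\bar V+17t/72$. Every optimal mechanism has the threshold allocation $(t/6,\,7t/6)$. Six price pairs suffice.*
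2. *In the symmetric market, the maximal revenue is $\bar V+t/8$. Every optimal mechanism has the threshold allocation $(-t/2,\,t/2)$. Five price pairs suffice.*

In the asymmetric market, consumers with $x<5/12$ buy from $S_1$, and those with $5/12<x<11/12$ receive a lottery. Those with $x>11/12$ buy the inferior product with certainty. This last group has no counterpart in the binary-price solution.

Following [5], we compare these results with an *integrated* broker, who dictates prices and faces no obedience constraints.

**Proposition 3.5.** *With uniformly distributed consumers, the integrated broker's unique optimal allocation is $(0,t)$ in the asymmetric market, with revenue $\bar V+t/4$. In the symmetric market it is $(-t/2,t/2)$, with revenue $\bar V+t/8$.*

### 3.4 Welfare effects of privacy protection

The table describes the uniform asymmetric market, in units of $t/144$.

| Regime | $R-\bar V$ | Consumers' total rent | Deadweight loss |
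|---|---|---|---|
| No privacy protection | 72 | 0 | 0 |
| No data, competing retailers | 16 | 40 | 16 |
| Privacy, integrated broker | 36 | 18 | 18 |
| Privacy, competing retailers | 34 | 13 | 25 |

To obtain the last two columns, note that thresholds $(\alpha,\beta)$ give loss $(\alpha^2+\beta^2)/(8t)$ and total rent $(\alpha^2+(2t-\beta)^2)/(8t)$. The no-data row has $\alpha=\beta=2t/3$.

With two prices, obedience limits how often consumers can be steered to the inferior retailer [5]. With continuous prices, it imposes a minimum on that retailer's sales. Relative to integration, competition then lowers total surplus, the broker's revenue and consumers' total rent.

## 4 Discussions

**Further Considerations on Public Recommendations.** Call a mechanism *publicly obedient* if obedience holds when each retailer sees both recommended prices. This describes a common market segmentation with pure pricing in each segment.

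**Proposition 4.1.** *Suppose $F(0)=1/2$, with $f$ not necessarily log-concave. Every IC and publicly obedient mechanism allocates efficiently.*

In a regular market with $F(0)=1/2$, requiring public recommendations thus eliminates both the broker's gain from data and the associated welfare loss. In the uniform symmetric market, private recommendations give him the full revenue of an integrated monopolist, while public ones give him only $R^*$.

**Further Considerations on Scope.** Theorem 3.2 does not identify the revenue-maximizing mechanism for every regular density. That problem remains open, as do uncovered markets and asymmetric oligopolies. We also leave open whether the lower bound on prices in Theorem 3.2(2) can be removed in general. It can be removed when $f$ is even: add an independent normal shock common to both values, and apply Theorem 3.3.

## 5 Proofs

### 5.1 Structural Characterizations of Feasible Mechanisms

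Define
$$r(s)=s(1-2F(s)),\qquad \Lambda(s)=\int_0^s uf(u)\,du .$$
The deadweight loss of the cutoff rule $s$ is $\Lambda(s)$.

**Lemma 5.1.** *For every IC mechanism there is a probability measure $\nu$ on $I$ such that, for all $d\in I$ and $z\in\mathbb R$,*
$$\mathbb E_d\big[|z-\Delta|-|d-\Delta|\big]\le\int\big(|z-s|-|d-s|\big)\,\nu(ds). \tag{2}$$
*For almost every $d$, ties have probability zero and $\Pr_d(M>0)=\nu(\{s<d\})$. In particular, the deadweight loss is $\int\Lambda\,d\nu$. If the retailers' participation constraints hold, then for every $z\in I$,*
$$R\le\bar V+\tfrac12\int\big(r(s)+|s-z|\big)\,\nu(ds)-U(z), \tag{3}$$
*with equality when they bind.*

*Proof.* Each $U(\cdot,d)$ is convex and $\frac12$-Lipschitz. By IC, the same is true of $U$ on $I$. Extend $U$ with slope $-\frac12$ to the left of $I$ and slope $\frac12$ to the right. Its second derivative is a probability measure $\nu$ on $I$, and for some constant $c$,
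$$U(z)=c+\tfrac12\int|z-s|\,\nu(ds).$$
The extension dominates $U(\cdot,d)$ on $\mathbb R$ and agrees with it at $d$. This is (2).

If $d$ is not an atom of $\nu$, then $U$ is differentiable at $d$. The convex minorant $U(\cdot,d)$ is then differentiable there with the same derivative. Hence $\Pr_d(M=0)=0$ and
$$\mathbb E_d[\operatorname{sgn}M]=\int\operatorname{sgn}(d-s)\,\nu(ds). \tag{4}$$

Finally, $W=\bar V+\frac12\mathbb E[d\operatorname{sgn}M]$. By (4),
$$W-\mathbb E[U]=\bar V+\tfrac12\int r\,d\nu-c .$$
Revenue is at most $W-\mathbb E[U]$, with equality when $m_i=\Pi_i$. Substituting for $c$ gives (3). ∎

In particular, $R^*=\bar V+\frac12r(s^*)$.

The next lemma combines the two kinds of incentive constraints. It needs no smoothness of the mechanism.

**Lemma 5.2.** *For every IC and obedient mechanism there are finite measures $\mu^+,\mu^-$ on the closure of the set of recommended price pairs such that, for all continuous $\psi,\phi\ge0$,*
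$$\int\psi(\Delta)\,d\mu^\pm\le\int\psi f\,d\nu, \tag{5}$$
$$\int\phi(p_1)p_1\,d\mu^-\le\mathbb E[\phi(p_1)\mathbf 1_{M>0}]\le\int\phi(p_1)p_1\,d\mu^+, \tag{6}$$
$$\int\phi(p_2)p_2\,d\mu^+\le\mathbb E[\phi(p_2)\mathbf 1_{M<0}]\le\int\phi(p_2)p_2\,d\mu^-. \tag{7}$$
*Under public obedience, $\phi$ may depend on both prices.*

*Proof.* For $\varepsilon>0$, consider the probability density
$$k_\varepsilon(m)=2\varepsilon^{-2}(\varepsilon-m)\mathbf 1_{0<m<\varepsilon}.$$
For $m\ne0$ it satisfies $\varepsilon^2k_\varepsilon(m)=|m-\varepsilon|-|m|+\varepsilon\operatorname{sgn}m$. Applying (2) at $z=d\mp\varepsilon$ and using (4), we get, for almost every $d$,
$$\mathbb E_d[k_\varepsilon(\pm M)]\le\int k_\varepsilon(\pm(d-s))\,\nu(ds). \tag{8}$$

Define $\mu_\varepsilon^\pm(B)=\mathbb E[k_\varepsilon(\pm M)\mathbf 1_{(p_1,p_2)\in B}]$. By (8), these measures have mass at most $\max f$. They live on a fixed compact set, so they have weak limits $\mu^\pm$ along a common sequence $\varepsilon\to0$.

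Where the kernel is positive, $|d-\Delta|<\varepsilon$. Uniform continuity and (8) therefore give
$$\int\psi(\Delta)\,d\mu^\pm_\varepsilon\le\int\!\!\int_I\psi(u)f(u)\,k_\varepsilon(\pm(u-s))\,du\,\nu(ds)+o(1)\le\int\psi f\,d\nu+o(1).$$
This proves (5).

Conditional on his recommendation, $S_1$ does not gain by raising his price by $\eta>0$. Weighting this constraint by $\phi=\phi(p_1)$ gives
$$\eta\,\mathbb E[\phi\,\mathbf 1_{M>0}]\le\mathbb E[(p_1+\eta)\,\phi\,\mathbf 1_{0<M\le\eta}].$$
Integrate over $\eta\in(0,\varepsilon)$ and multiply by $2/\varepsilon^2$:
$$\mathbb E[\phi\,\mathbf 1_{M>0}]\le\mathbb E[(p_1+\varepsilon)\,\phi\,k_\varepsilon(M)]. \tag{9}$$
Similarly, a price cut gives
$$\mathbb E[(p_1-\eta)\,\phi\,\mathbf 1_{-\eta<M<0}]\le\eta\,\mathbb E[\phi\,\mathbf 1_{M>0}].$$
This remains valid where $p_1<\eta$, since a negative price would earn at most zero. Integrating in the same way gives
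$$\mathbb E[(p_1-\varepsilon)\,\phi\,k_\varepsilon(-M)]\le\mathbb E[\phi\,\mathbf 1_{M>0}].$$
Taking limits proves (6), and (7) is symmetric. Under public obedience, the same argument applies conditional on both prices. ∎

Taking $\phi=1$ gives $D_1-D_2\le\int\Delta\,d\mu^+$, so (5) yields (1). Since $D_1-D_2=\int(1-2F)\,d\nu$, we can write (1) as
$$\int h\,d\nu\ge0,\qquad h(s)=s^+f(s)+2F(s)-1. \tag{10}$$

All our constructions use the following sufficient condition for IC.

**Lemma 5.3.** *Let $\alpha<\beta$ belong to $I$. Suppose that after every report, $\Delta$ lies in $[\alpha,\beta]$ and has mean $(\alpha+\beta)/2$. Suppose also that $\Delta\in\{\alpha,\beta\}$ after reports in $(\alpha,\beta)$. Set $m_i=\Pi_i$ and*
$$m_c(d)=\bar V+\tfrac14(\beta-\alpha)-\tfrac12\mathbb E_d[p_1+p_2].$$
*Then IC and participation hold, the allocation is $(\alpha,\beta)$, and*
$$R=\bar V+\tfrac14\big(r(\alpha)+r(\beta)+\beta-\alpha\big). \tag{11}$$

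*Proof.* By convexity, $\mathbb E_d|z-\Delta|\le\frac12|z-\alpha|+\frac12|z-\beta|$. Under the hypotheses, equality holds at $z=d$. Thus truth-telling is optimal and $U(d)=\frac12\operatorname{dist}(d,[\alpha,\beta])\ge0$. The measure $\nu$ puts mass one half on each threshold, and (3) gives (11). ∎

### 5.2 Proof of Theorem 3.2

Let $\rho=f'/f$, which is nonincreasing, and let $\rho^*=\rho(s^*)$. Integrating $f'=\rho f$ on each side of $s^*$ gives $f(s^*)\ge\rho^*F(s^*)$ and $f(s^*)\ge-\rho^*(1-F(s^*))$. Since $0\le s^*\le p_1^*$, it follows that
$$-1/p_1^*\le\rho^*\le1/p_2^*,\qquad 3+s^*\rho^*\ge2. \tag{12}$$

**Part 1.** If $s^*=0$, the no-data allocation is the unique efficient one. Suppose $s^*>0$, and put $\lambda=(3/s^*+\rho^*)^{-1}>0$. On $I$,
$$(\Lambda-\lambda h)'(s)=\begin{cases}(s-2\lambda)f(s),&s<0,\\ sf(s)\big[1-\lambda\,(3/s+\rho(s))\big],&s>0.\end{cases}$$
The function $3/s+\rho(s)$ is strictly decreasing for $s>0$. So this derivative is negative below $s^*$ and positive above it. Since $h(s^*)=0$, (10) gives
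$$\int\Lambda\,d\nu\ge\int(\Lambda-\lambda h)\,d\nu\ge\Lambda(s^*).$$
Equality requires $\nu$ to be concentrated at $s^*$.

**Part 2.** Prices are bounded away from zero, so we may divide the test functions in (6) and (7) by the price. The first marginal of $\mu^+$ then dominates that of $\mu^-$, and the reverse holds for the second marginals. The total masses must agree, and hence so do both marginals. Thus (6) and (7) are equalities, and by linearity they hold for continuous $\phi$ of either sign.

Let $\Sigma=p_1^*+p_2^*$, and define
$$\theta=\frac{2s^*-2p_1^*p_2^*\rho^*}{3+s^*\rho^*},\qquad Q(s)=\tfrac12(\Sigma^2-s^2)+\theta s .$$
Use $\phi=p_1-\Sigma-\theta$ in (6) and $\phi=p_2-\Sigma+\theta$ in (7). Adding, and applying (5),
$$\Pi-\Sigma-\theta(D_1-D_2)=\int\Big[\tfrac12(p_1+p_2-\Sigma)^2-Q(\Delta)\Big]d\mu^+\ge-\int Q^+f\,d\nu .$$
Consequently,
$$\Pi+\int\Lambda\,d\nu\ge\int\Phi\,d\nu,\qquad \Phi=\Lambda+\Sigma+\theta(1-2F)-Q^+f .$$
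Direct substitution gives
$$Q(s^*)=\frac{6p_1^*p_2^*+2(s^*)^2}{3+s^*\rho^*}>0,\qquad 2s^*-3\theta=\rho^*Q(s^*),\qquad \Phi(s^*)=\Pi^*+\Lambda(s^*).$$

It remains to show that $s^*$ minimizes $\Phi$. The set $\{Q>0\}$ is an interval $(j_-,j_+)$. It contains $0$ and $2\theta$, and hence $3\theta/2$. Outside it, $\Phi'=(s-2\theta)f$, which is negative on the left and positive on the right. Inside it,
$$\Phi'=fQ\left[\frac{2s-3\theta}{Q(s)}-\rho(s)\right].$$
Because $3\theta/2\in(j_-,j_+)$, the fraction equals $A/(j_+-s)-B/(s-j_-)$ for some $A,B>0$. The bracket is therefore strictly increasing, and it vanishes at $s^*$. This proves Part 2.

**Part 3.** If $W=W^*$, then $\nu$ is concentrated at $s^*$, and (3) with $z=s^*$ gives $R\le R^*$. It remains to construct a feasible mechanism with $R>R^*$.

Let $h_0(s)=sf(s)+2F(s)-1$. We have $h_0(s^*)=0$, and $h_0'(s^*)>0$ by (12). For small $a>0$, the implicit function theorem gives $\alpha$ and $\beta=\alpha+2a$ with
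$$h_0(\alpha)+h_0(\beta)=0,\qquad (\alpha+\beta)/2=s^*+o(a).$$
Define $y$ by $yf(\alpha)+(y-a)f(\beta)=F(\alpha)+F(\beta)$. These equations allow us to set
$$e_1=1-F(\alpha)-(y+\alpha)f(\alpha)=(y-a+\beta)f(\beta)-(1-F(\beta)),$$
$$e_2=yf(\alpha)-F(\alpha)=F(\beta)-(y-a)f(\beta).$$
If $e_2<0$, then $F(\alpha)/f(\alpha)>y>y-a>F(\beta)/f(\beta)$, contrary to the monotonicity of $F/f$. Likewise, $e_1<0$ contradicts the monotonicity of $(1-F)/f$. So $e_1,e_2\ge0$. As $a\to0$, both tend to zero and $y\to p_2^*$.

Fix a small $b>0$ with $[s^*-2b,s^*+2b]$ in the interior of $I$. Choose a set of types of mass $e_1$ above this interval and a set of mass $e_2$ below it. Recommend $(y-a+\beta,\,y)$ after these reports. After all other reports, recommend
$$(y+\alpha,\ y)\quad\text{or}\quad(y-a+\beta,\ y-a)$$
with equal probability. Lemma 5.3 applies, and (11) gives $R=R^*+a/2+o(a)$.

To check obedience, let $N(p)$ be twice the joint probability that $S_i$ receives a given recommendation and would sell at price $p$. For $|p-p_i^*|\le b$ and small $a$:

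| Retailer | Recommendation | $N(p)$ |
|---|---|---|
| $S_1$ | $y+\alpha$ | $1-F(p-y)-e_1$ |
| $S_1$ | $y-a+\beta$ | $1-F(p-y+a)+e_1$ |
| $S_2$ | $y$ | $F(y+\alpha-p)+e_2$ |
| $S_2$ | $y-a$ | $F(y-a+\beta-p)-e_2$ |

By the definitions of $e_1$ and $e_2$, each recommendation is a critical point of $pN(p)$. By (12), each no-data profit function has second derivative at most $-f(s^*)$ at $p_i^*$. So for small $b$ and then small $a$, the function $pN(p)$ is strictly concave on $|p-p_i^*|\le b$.

Moreover, as $a\to0$, $pN(p)$ converges uniformly on $[0,\infty)$ to the no-data profit function. That function is continuous, has compact support, and is uniquely maximized at $p_i^*$. Hence deviations with $|p-p_i^*|>b$ are also unprofitable for small $a$. ∎

### 5.3 Proof of Theorem 3.3

Let $g$ be the density of $v$, and let $e_i$ now denote the $i$th unit vector. By Prékopa's theorem that marginals of log-concave functions are log-concave,
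$$D(\eta)=\Pr\Big(v_1-\max_{j\ne1}v_j>\eta\Big)$$
is log-concave on $\mathbb R$. It is positive near zero, equals $1/n$ at zero, and tends to one at $-\infty$. Since $1-G=nD$ on $[0,\infty)$, we have $0<G'(0+)<\infty$. The concave function $\log p+\log D(p-p^*)$ has right derivative zero at $p^*$. So $p^*$ is an equilibrium price.

Now fix an IC and obedient mechanism. For $z\in\mathbb R^n$, define
$$U(z)=\sup_{v}\Big\{\mathbb E_v\big[\max_j(z_j-p_j)\big]-m_c(v)\Big\}.$$
This function is finite, convex and nondecreasing, and $U(z+c\mathbf 1)=U(z)+c$. Thus $q=\nabla U$ is a probability vector almost everywhere.

Let $M_i=v_i-p_i-\max_{j\ne i}(v_j-p_j)$. As in Lemma 5.1, for almost every $v$, ties have probability zero and $q_i(v)=\Pr_v(M_i>0)$. The payoff of $v-\varepsilon e_i$ from reporting $v$ is at most $U(v-\varepsilon e_i)$. This inequality reads
$$\mathbb E_v[k_\varepsilon(M_i)]\le\frac2{\varepsilon^2}\int_0^\varepsilon\big[q_i(v)-q_i(v-\eta e_i)\big]\,d\eta . \tag{13}$$

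If $z_i\ge z_j$ and $\eta>0$, then $z+\eta e_j$ lies on the segment joining $z+\eta e_i$ to its image under the exchange of coordinates $i$ and $j$. Symmetry and log-concavity give $g(z+\eta e_j)\ge g(z+\eta e_i)$. Therefore
$$\sum_i\mathbb E[q_i(v-\eta e_i)]=\int\sum_iq_i(z)\,g(z+\eta e_i)\,dz\ge\sum_i\int_{\{z_i=\max_jz_j\}}g(z+\eta e_i)\,dz=1-G(\eta).$$
Summing (13) over $i$ and taking expectations,
$$\sum_i\mathbb E[k_\varepsilon(M_i)]\le\frac2{\varepsilon^2}\int_0^\varepsilon G(\eta)\,d\eta\longrightarrow\frac1{p^*}.$$

The derivation of (9) applies to each retailer. Take $\phi(p)=(2p^*-p)^+$, for which $(p+\varepsilon)\phi(p)\le(p^*+\varepsilon/2)^2$. Writing $\Pi$ for the average price paid,
$$2p^*-\Pi\le\sum_i\mathbb E[\phi(p_i)\mathbf 1_{M_i>0}]\le(p^*+\varepsilon/2)^2\sum_i\mathbb E[k_\varepsilon(M_i)].$$
Letting $\varepsilon\to0$ gives $\Pi\ge p^*$. ∎

### 5.4 Characterization of Optimal Thresholds

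We prove Theorem 3.4 and Proposition 3.5 together. The problem is homogeneous in $(t,\bar V)$, so we may choose units.

**Upper bounds.** Set $t=1$. In the asymmetric market, $r(s)=s-s^2$, and (10) becomes $\int s\,d\nu\ge2/3$. Equivalently, $D_2\ge1/3$. Consider the identity
$$r(s)+\big|s-\tfrac23\big|=\tfrac{17}{36}-\Big(\big|s-\tfrac23\big|-\tfrac12\Big)^2-\tfrac13\Big(s-\tfrac23\Big).$$
Together with (3) at $z=2/3$, it gives $R\le\bar V+17/72$. Equality requires $\nu$ to be supported on $\{1/6,7/6\}$ with mean $2/3$. Hence each point has mass one half.

The other two bounds do not use obedience. In the asymmetric market, take $z=1/2$ and use
$$r(s)+\big|s-\tfrac12\big|=\tfrac12-\Big(\big|s-\tfrac12\big|-\tfrac12\Big)^2 .$$
In the symmetric market, take $z=0$ and use $r(s)+|s|=\frac14-(|s|-\frac12)^2$. The resulting bounds are $\bar V+1/4$ and $\bar V+1/8$.

In both cases, equality requires $\nu$ to be supported on $\{z-\frac12,z+\frac12\}$ and $U(z)=0$. Then $z$ minimizes $U$, which forces equal masses. The integrated broker attains both bounds by Lemma 5.3, drawing $\Delta$ from the two thresholds with equal probability after every report. This proves Proposition 3.5.

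**Attainment in the asymmetric market.** Set $t=30$, so that the thresholds are $5$ and $35$. Table 1 gives the recommendation probabilities in percent. An endpoint may be assigned to either adjacent row.

*Table 1: Optimal information structure, asymmetric market.*

| Report $d$ | (26,21) | (46,41) | (56,41) | (46,11) | (56,21) | (76,41) |
|---|---|---|---|---|---|---|
| 0 to 1 | 0 | 16 | 51 | 0 | 3 | 30 |
| 1 to 5 | 47 | 3 | 0 | 0 | 41 | 9 |
| 5 to 18 | 47 | 3 | 0 | 0 | 48 | 2 |
| 18 to 30 | 39.5 | 10.5 | 0 | 10 | 38 | 2 |
| 30 to 35 | 27.4 | 22.6 | 0 | 20 | 28 | 2 |
| 35 to 45 | 0 | 50 | 0 | 20 | 28 | 2 |
| 45 to 55 | 0 | 7 | 64.5 | 1 | 25.5 | 2 |
| 55 to 60 | 0 | 0 | 75 | 0 | 2.6 | 22.4 |

In every row, $\Delta\in\{5,15,35\}$ has mean $20$. The difference $15$ is never used for reports in $(5,35)$.

**Attainment in the symmetric market.** Set $t=20$, so that the thresholds are $\pm10$. Table 2 covers reports $d\ge0$. For $d<0$, use the row for $-d$ and exchange the two prices.

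*Table 2: Optimal information structure, symmetric market.*

| Report $d$ | (11,21) | (21,31) | (31,31) | (21,11) | (31,21) |
|---|---|---|---|---|---|
| 0 to 6 | 17.5 | 32.5 | 0 | 17.5 | 32.5 |
| 6 to 13 | 0 | 50 | 0 | 30 | 20 |
| 13 to 17 | 0 | 35 | 30 | 0 | 35 |
| 17 to 20 | 0 | 0 | 100 | 0 | 0 |

In every row, $\Delta\in\{-10,0,10\}$ has mean zero. The difference $0$ is never used for reports in $(-10,10)$.

Both tables satisfy Lemma 5.3, and (11) equals the corresponding upper bound. The Appendix verifies obedience against every nonnegative deviation price. This proves Theorem 3.4. ∎

### 5.5 Proof of Proposition 4.1

Let $\Delta^-=\max\{-\Delta,0\}$. Under public obedience, we may use $\phi=\Delta^+$ and $\phi=\Delta^-$ in (6) and (7). This gives
$$\mathbb E[\Delta^+\operatorname{sgn}M]\ge\int\Delta^+\Delta\,d\mu^-\ge0,\qquad \mathbb E[\Delta^-\operatorname{sgn}M]\le\int\Delta^-\Delta\,d\mu^+\le0 .$$
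Hence $\mathbb E[\Delta\operatorname{sgn}M]\ge0$.

Averaging (2) at $z$ and $-z$ for large $z$ gives $\mathbb E_d|M|\ge\int|d-s|\,\nu(ds)$. By (4),
$$0\le\mathbb E[\Delta\operatorname{sgn}M]=\mathbb E[d\operatorname{sgn}M]-\mathbb E|M|\le\int r\,d\nu .$$
When $F(0)=1/2$, we have $r(s)<0$ for all $s\ne0$. So $\nu$ is concentrated at zero, and the allocation is efficient. ∎

## Appendix: Obedience in Tables 1 and 2

Let $w(p_1,p_2\mid u)$ be the table entry for report $u$. Up to a positive constant, the demand of $S_1$ after recommendation $p_1$ and deviation to $p$ is
$$N(p)=\sum_{p_2}\int_{I\cap\{u>p-p_2\}}w(p_1,p_2\mid u)\,du .$$
For $S_2$, sum over $p_1$ and integrate over $I\cap\{u<p_1-p\}$.

We list the nodes $(p,N(p))$ of each demand curve. Demand is linear between nodes, constant before the first node, and zero after the last. On a piece where $N(p)=A-Bp$, profit $pN(p)$ is maximized at an endpoint or at $A/(2B)$. Checking these finitely many points gives the last column, which reports the largest local maximum other than the recommendation, rounded up.

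**Asymmetric market.**

| Retailer, price | Nodes | Obedient profit | Next local maximum |
|---|---|---|---|
| $S_1$, 26 | (22,1410), (39,611), (51,137), (56,0) | 31772 | none |
| $S_1$, 46 | (29,1306), (41,1186), (42,1150), (56,828), (59,816), (66,735.5), (71,683), (76,570), (86,70), (96,0) | 48668 | 48626 at 41 |
| $S_1$, 56 | (21,3006), (22,3003), (26,2839), (39,2215), (41,2139), (42,2050), (51,1708), (66,1288), (76,1033), (81,1020), (86,1020), (96,375), (101,0) | 87808 | 87720 at 86 |
| $S_1$, 76 | (41,278), (42,248), (46,212), (96,112), (101,0) | 11552 | 11398 at 41 |
| $S_2$, 11 | (0,421), (1,420), (16,120), (28,0) | 2420 | none |
| $S_2$, 21 | (0,3039.6), (1,2997.5), (8,2542.5), (11,2325), (25,1275), (26,1247), (38,791), (51,167), (55,3), (56,0) | 33075 | 32864 near 29.4 |
| $S_2$, 41 | (0,1862), (1,1780), (11,635), (16,522), (21,357.5), (28,270), (45,185), (46,167), (55,149), (56,96), (71,66), (75,30), (76,0) | 8405 | 8352 at 16 |

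**Symmetric market** (either retailer).

| Price | Nodes | Obedient profit | Next local maximum |
|---|---|---|---|
| 11 | (8,420), (15,210), (27,0) | 3630 | none |
| 21 | (5,1580), (14,1422.5), (17,1265), (18,1200), (24,900), (25,880), (37,490), (44,140), (48,0) | 22050 | 22036 near 26.0 |
| 31 | (4,2000), (8,1860), (11,1710), (14,1260), (15,1180), (18,992.5), (27,700), (34,560), (38,420), (44,420), (48,300), (51,0) | 19220 | 19143 near 24.3 |

Here "none" means that there is no other local maximum with positive profit. In every row, the recommended price maximizes profit over $[0,\infty)$. Both mechanisms are therefore obedient. ∎
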